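\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\calH}{\mathcal H}
\newcommand{\calX}{\mathcal X}
\newcommand{\calE}{\mathcal E}
\newcommand{\calP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Consistency and Convergence Rates for\\ Integrated Conditional Estimation-Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated conditional estimation-optimization (ICEO), introduced by Qi, Grigas and Shen, fits a conditional distribution by minimizing the cost of the decisions that a regularized oracle derives from it. Its known consistency theorem requires finitely many scenarios and an oracle that stays uniformly Lipschitz as the regularization parameter $\rho$ vanishes. The second requirement fails for the simplest newsvendor problem. We remove both, prove consistency under a sharp condition on $\rho$, and determine the rate of convergence. Suppose the hypothesis class has entropy exponent $\alpha$ and the problem has linear growth with margin exponent $\kappa\ge0$, where $\kappa=0$ is no restriction. With $q=(2+\kappa)/(1+\kappa)$, the worst-case excess risk of ICEO is of order
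\[
\rho^{1+\kappa}+(n\rho^\alpha)^{-1/\max\{\alpha,q\}},\qquad n^{-1/\alpha}\le\rho\le1,
\]
with matching upper and lower bounds except for a logarithm at $\alpha=q$. Thus suitably regularized ICEO is minimax optimal when $\alpha<q$, and no deterministic choice of $\rho$ makes it so when $\alpha>q$. For all $\alpha<2$ and $\kappa>0$ we also give a well-specified convex class on which the worst-case risk of ICEO is polynomially smaller than that of maximum likelihood followed by optimization.
\end{abstract}

\section{Introduction}
Operational decisions are often made after some features have been observed and before the uncertain parameters are realized. In contextual stochastic optimization (CSO), the best decision minimizes the expected cost given the features, and the conditional distribution that defines this expectation must be learned from data. The estimate-then-optimize (ETO) approach fits the distribution by a statistical criterion such as likelihood. An integrated approach fits it by the cost of the resulting decisions. \citet{QGS} developed the integrated approach for general convex costs under the name ICEO. Their oracle adds a strongly convex term $\rho\phi$ to the objective, and $\rho$ is sent to zero as the sample size $n$ grows.

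The main theorem of \citet[Theorem 1]{QGS} is that the ICEO risk, decisions and hypothesis are consistent. It assumes that the random parameter has finite support and that the Lipschitz constant of the oracle is bounded as $\rho\to0$. By the Arzel\`a--Ascoli theorem, the latter assumption forces the unregularized problem to have a continuous optimal solution mapping. It therefore excludes problems in which the optimal decision must jump, such as typical linear programs and newsvendor problems with discrete demand. Their finite sample bound (Theorem 3) does cover these problems. It is proportional to a Rademacher complexity divided by $\rho$, so once the bias of order $\rho$ is added, it yields no rate faster than $n^{-1/4}$.

In this work we analyze the same estimator without these restrictions. Our contributions are the following.
\begin{enumerate}
\item We prove consistency of the risk, the decisions and the hypothesis for every bounded Lipschitz convex cost, with no restriction on the support (Theorem~\ref{thm:cons}). The assumptions on the oracle are replaced by one entropy condition, which holds whenever $\rho_n\to0$ slowly enough. The theorem contains that of \citet{QGS}. For a newsvendor problem with a H\"older class, the condition is also necessary (Proposition~\ref{prop:nec}).
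\item We prove an oracle inequality (Theorem~\ref{thm:oracle}) that gives the minimax rate $n^{-(1+\kappa)/(2+\kappa+\alpha)}$ when the entropy exponent $\alpha$ is below a critical value (Corollary~\ref{cor:rates}). With no margin condition, $n^{-1/4}$ improves to $n^{-1/(2+\alpha)}$ for all $\alpha<2$, and to $\sqrt{\log n/n}$ for parametric classes. Choosing $\rho$ by validation preserves these rates (Corollary~\ref{cor:val}).
\item Under linear growth, we prove a matching lower bound for ICEO at every $n$ and $\rho$ (Theorem~\ref{thm:lower}). It shows that the critical value $(2+\kappa)/(1+\kappa)$ is a property of the method and not of our analysis.
\item We show that, on a well-specified convex class, ICEO can converge polynomially faster than ETO based on cross-entropy or least squares (Theorem~\ref{thm:eto}). This reverses the ordering known for well-specified parametric models.
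\end{enumerate}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} states the performance guarantees and Section~\ref{sec:lower} the lower bounds. All proofs are in Appendices~\ref{app:cons}--\ref{app:lower}.

\subsection{Relevant Literature}\label{sec:lit}
One stream of work bounds the error of learning through a smoothed oracle. After \citet{QGS}, \citet{Aubin} studied randomly perturbed combinatorial oracles, and \citet{Tan} studied quadratically regularized linear programs. In all three papers the estimation error is inversely proportional to the smoothing parameter, and is at best of order $1/(\rho\sqrt n)$ in our notation. With no margin condition, our bound depends on $\rho$ through $\rho^{-\alpha/2}$ when $\alpha<2$.

A second stream treats unregularized oracles and compares integrated and two-step methods. For linear costs, \citet{Balghiti} give generalization bounds based on the Natarajan dimension and on margins. \citet{HKM} obtain the rate $(\log n/n)^{(1+\kappa)/(2+\kappa)}$ for integrated learning over polytopes and VC-type classes. They show that ETO can be faster under correct specification, and they point out that metric entropy of the model need not control the induced policies. \citet{ELZZ} prove that ETO asymptotically dominates the integrated approach in smooth, well-specified parametric models. \citet{WBG} use growth and margin conditions for continuous actions, similar in spirit to our Assumption~\ref{as:margin}, to analyze greedy policies built from estimated value functions.

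The closest statistical work concerns binary classification, where ICEO minimizes a ramp loss, as in the $\psi$-learning of \citet{Shen}. The minimax rate $n^{-(1+\kappa)/(2+\kappa+\alpha)}$ in that setting is due to \citet[Section 4]{AT}. They attain it by empirical risk minimization over a net of regression functions, and Corollary~\ref{cor:rates}(iii) carries their idea over to CSO. Our main question is what happens when one minimizes over the whole class, as ICEO does. That such minimization can be suboptimal for large classes goes back to \citet{BM}.

Our proofs use chaining and localization under a margin condition \citep{Tsybakov,MN}, a stability estimate in the Lipschitz seminorm \citep{Shapiro}, and the margin adaptivity of hold-out selection \citep{BlM}. The step that produces the sharp exponent is to apply the margin condition separately at each scale of the chain.

\section{Contextual Stochastic Optimization and the ICEO Approach}\label{sec:model}
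Features $x\in\calX$ and a random parameter $\xi\in\Xi$ take values in standard Borel spaces, and $f^*(x)$ denotes the law of $\xi$ given $x$. A decision $w$ in a compact convex set $S\subset\mathbb R^d$ costs $c(w,\xi)$. For a law $P$ on $\Xi$, write
\[
h(w,P):=\int c(w,\xi)\,dP(\xi),\qquad W(P):=\argmin_{w\in S}h(w,P).
\]
A policy $\pi:\calX\to S$ has risk $R(\pi):=\E\,c(\pi(x),\xi)$. The optimal risk is $J^*:=\E_x\min_{w\in S}h(w,f^*(x))$, and the excess risk is $\calE(\pi):=R(\pi)-J^*$.

\subsection{ICEO Approach}
\paragraph{Hypothesis Class.}
A hypothesis maps features to laws on $\Xi$, and $\calH$ is a class of hypotheses. Given a norm $\|\cdot\|$ on $\mathbb R^d$, we compare laws and hypotheses by the pseudometrics
\[
d_c(P,Q):=\sup_{w\ne w'}\frac{|h(w,P)-h(w',P)-h(w,Q)+h(w',Q)|}{\|w-w'\|},\qquad d_c(f,f'):=\sup_x d_c(f(x),f'(x)).
\]
The entropy $H(r)$ is the logarithm of the least number of sets of $d_c$-diameter at most $r$ that cover $\calH$. For a policy class $\Pi$, we define $H_\Pi(u)$ in the same way using $\|\pi-\pi'\|_\infty:=\sup_x\|\pi(x)-\pi'(x)\|$.

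\paragraph{Regularized Oracle and Training Problem.}
For a regularizer $\phi$ and $\rho>0$, let
\[
w_\rho(P):=\argmin_{w\in S}\{h(w,P)+\rho\phi(w)\},\qquad \Pi_\rho:=\{w_\rho\circ f:f\in\calH\}.
\]
Given i.i.d.\ observations $(x_i,\xi_i)$, put $\hat R_n(\pi):=\frac1n\sum_{i=1}^nc(\pi(x_i),\xi_i)$. ICEO solves
\begin{equation}
\hat J^n_\rho:=\min_{f\in\calH}\hat R_n(w_\rho\circ f).\tag{ICEO-$\rho$}
\end{equation}
We write $\hat f^n_\rho$ for any minimizer and $\hat\pi^n_\rho:=w_\rho\circ\hat f^n_\rho$ for its policy. The next assumption is in force throughout.

\begin{assumption}\label{as:basic}
The cost $c$ is bounded, each $c(\cdot,\xi)$ is convex and $1$-Lipschitz, and $S$ has diameter at most $1$. The regularizer $\phi$ is continuous and $1$-strongly convex. The class $\calH$ is compact for $d_c$.
\end{assumption}

The unit constants can always be arranged by rescaling. If $\Xi$ is finite, then $d_c(P,Q)\le\|P-Q\|_1$, so the uniformly compact classes of \citet{QGS} are covered. Lipschitz costs are also used in the proof of their Theorem 1.

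\paragraph{Additional Notation.}
We put $\bar c:=\sup|c|$ and $\bar\phi:=\max_S\phi-\min_S\phi$. Hypotheses, policies and selections of minimizers are taken to be measurable. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$ or $\rho$. By Lemma~\ref{lem:oracle} in Appendix~\ref{app:cons}, the training problem has a solution and
\begin{equation}\label{eq:transfer}
H_{\Pi_\rho}(u)\le H(\rho u).
\end{equation}

\subsection{Motivating Examples}
\begin{example}[Two-Scenario Newsvendor]\label{ex:nv}
Let $S=[0,1]$, $\Xi=\{0,1\}$, $c(w,\xi)=|w-\xi|$ and $\phi(w)=\frac12(w-\frac12)^2$. Put $y=2\xi-1$, so that $c(w,\xi)=\xi-yw$. We identify a law with the mean $g\in[-1,1]$ of $y$, and $f^*$ with $g^*(x)=\E[y\mid x]$. Then $d_c(g,g')=|g-g'|$, the policy $\pi^*=\ind\{g^*\ge0\}$ is optimal, and
\[
w_\rho(g)=\min\{1,\max\{0,\tfrac12+g/\rho\}\},\qquad \calE(\pi)=\E\big[|g^*(x)|\,|\pi(x)-\pi^*(x)|\big].
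\]
The oracle has slope $1/\rho$ at $g=0$, so Assumption 2.B of \citet{QGS} fails. The uniform linear growth condition that their appendix offers for piecewise linear costs also fails, because the growth constant $|g|$ is not bounded away from zero.
\end{example}

\begin{example}[H\"older Class]\label{ex:holder}
In Example~\ref{ex:nv}, let $\calX=[0,1]^p$ and let $\calH$ consist of all $g:\calX\to[-1,1]$ with $\beta$-H\"older norm at most $B$. Here $B$ is any fixed number exceeding a constant that depends on $\beta$ and $p$. With $\alpha=p/\beta$, there is $A\ge1$ such that $H(r)\le Ar^{-\alpha}$ \citep[Theorem 2.7.1]{VW}.
\end{example}

\begin{example}[Parametric Class]\label{ex:par}
If $\calH$ is a Lipschitz image of a compact subset of $\mathbb R^D$, then $H(r)\le D\log(A/r)$ for $r\le1$ and some $A\ge e$. Softmax networks with Lipschitz activations and bounded weights and inputs are of this type.
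\end{example}

\section{Performance Guarantees}\label{sec:upper}
\subsection{Asymptotic Consistency}\label{sec:cons}
We say that $f^*$ is \emph{identifiable} if it is the only $f\in\calH$ with $W(f(x))\cap W(f^*(x))\ne\emptyset$ for almost every $x$. This is the first half of Assumption 1.C of \citet{QGS}.

\begin{theorem}[Consistency of ICEO]\label{thm:cons}
Suppose that $f^*\in\calH$, that $\rho_n\to0$, and that
\begin{equation}\label{eq:cond}
H_{\Pi_{\rho_n}}(u)/n\to0\quad\text{for every }u>0.
\end{equation}
Then the following hold with probability one.
\begin{itemize}
\item[(i)] $\hat J^n_{\rho_n}\to J^*$ and $R(\hat\pi^n_{\rho_n})\to J^*$.
\item[(ii)] $\E_x\dist(\hat\pi^n_{\rho_n}(x),W(f^*(x)))\to0$.
\item[(iii)] If $f^*$ is identifiable, then $d_c(\hat f^n_{\rho_n},f^*)\to0$ and $\dist(\hat\pi^n_{\rho_n}(x),W(f^*(x)))\to0$ for every $x$. If in addition $\Xi$ is finite and $\calH$ is compact in the uniform norm, then $\hat f^n_{\rho_n}\to f^*$ uniformly.
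\end{itemize}
\end{theorem}

In the setting of \citet{QGS}, their Assumption 2.B makes $H_{\Pi_\rho}(u)$ bounded as $\rho\to0$, so \eqref{eq:cond} holds for every $\rho_n\to0$. Theorem~\ref{thm:cons} thus gives all their conclusions without their Assumptions 2.A and 2.C or the second half of 1.C.

For an arbitrary oracle, \eqref{eq:transfer} shows that it suffices to have $H(u\rho_n)=o(n)$ for every $u>0$. Every compact class admits such a sequence. In Example~\ref{ex:par} it is enough that $\log(1/\rho_n)=o(n)$, and in Example~\ref{ex:holder} that $n\rho_n^\alpha\to\infty$. The last condition cannot be weakened, even for one fixed distribution with a unique optimal decision.

\begin{proposition}[Necessity]\label{prop:nec}
In Example~\ref{ex:holder}, let $x$ be uniform on $[0,\frac12]^p$, let $g^*\equiv\frac12$, and let $\rho_n\to0$. The following are equivalent: $\hat J^n_{\rho_n}\to J^*$ in probability; condition \eqref{eq:cond}; $n\rho_n^\alpha\to\infty$.
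\end{proposition}

\subsection{Finite Sample Performance Guarantees}\label{sec:finite}
The rate of convergence depends on how often the true objective is nearly flat around its minimizer.

\begin{assumption}[Margin]\label{as:margin}
There are $\nu\in[1,2]$, $\kappa\ge0$, $\gamma\ge1$, an optimal policy $\pi^*$ and a function $\Delta:\calX\to[0,\infty)$ such that, for all $w\in S$, $x\in\calX$ and $t>0$,
\[
h(w,f^*(x))-h(\pi^*(x),f^*(x))\ge\Delta(x)\|w-\pi^*(x)\|^\nu,\qquad \Prob(\Delta(x)\le t)\le\gamma t^\kappa .
\]
\end{assumption}

Every problem satisfies this with $\kappa=0$, $\nu=\gamma=1$ and $\Delta\equiv0$. For a linear program with a unique solution, one can take $\nu=1$ (linear growth) and let $\Delta$ be the gap between the two best vertices, which gives the noise condition of \citet{HKM}. For a newsvendor with continuous demand, one can take $\nu=2$ and let $\Delta(x)$ be proportional to the infimum of the conditional density on $S$. The assumption concerns only the true distribution and places no condition on the other hypotheses.

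Define the exponents
\[
\theta:=\frac{\kappa}{1+\kappa},\qquad q:=2-\theta=\frac{2+\kappa}{1+\kappa},\qquad \alpha_*:=2-\nu\theta .
\]
Then $1<q\le2$ and $0<\alpha_*\le q$, with $\alpha_*=q$ when $\nu=1$. For a policy class $\Pi$, put $u_j:=2^{-j}$, $V_j:=H_\Pi(u_j)/n$ and
\[
\Gamma_K:=\Big(\sum_{j=1}^K\sqrt{u_j^{\alpha_*}V_j}\Big)^{2/q}+\sum_{j=1}^Ku_jV_j,\qquad K=0,1,2,\dots
\]
Finally, let $\hat\calE(\pi):=\hat R_n(\pi)-\hat R_n(\pi^*)$ and $L_n:=1+\log(2+\log_2n)$.

\begin{theorem}[Generalization Bound and Oracle Inequality]\label{thm:oracle}
Suppose Assumption~\ref{as:margin} holds. Let $\Pi$ be a totally bounded policy class, let $\delta\in(0,1)$, and put
\[
\Lambda:=\inf_{K\ge0}\{\Gamma_K+u_K\}+\Big(\frac{L_n+\log(1/\delta)}n\Big)^{1/q},\qquad \calE_\Pi:=\inf_{\pi\in\Pi}\calE(\pi).
\]
There is $C=C(\nu,\kappa,\gamma)$ such that, with probability at least $1-\delta$,
\begin{align}
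|\calE(\pi)-\hat\calE(\pi)|&\le C\big(\calE(\pi)^{\theta/2}\Lambda^{q/2}+\Lambda\big)&&\text{for all }\pi\in\Pi,\label{eq:gen}\\
\calE(\hat\pi)&\le\calE_\Pi+C\big(\calE_\Pi^{\theta/2}\Lambda^{q/2}+\Lambda\big)&&\text{for all }\hat\pi\in\argmin_\Pi\hat R_n.\label{eq:oracle}
\end{align}
\end{theorem}

The theorem applies to ICEO with $\Pi=\Pi_\rho$ and $V_j\le H(\rho u_j)/n$, whether or not the model is well specified. Under correct specification it gives the following rates, in which
\[
v:=\min\{1,(n\rho^\alpha)^{-1}\}.
\]

\begin{corollary}[Rates of ICEO]\label{cor:rates}
Suppose Assumption~\ref{as:margin} holds, $f^*\in\calH$, $\phi$ is Lipschitz and $\rho\in(0,1]$.
\begin{itemize}
\item[(i)] If $H(r)\le Ar^{-\alpha}$ for $r\le1$, where $\alpha>0$, and if $\kappa(\nu-1)<1$, then
\[
\E\,\calE(\hat\pi^n_\rho)\lesssim\rho^{1+\kappa}+
\begin{cases}
v^{1/q},&\alpha<\alpha_*,\\
v^{1/q}\log^{2/q}(e/v),&\nu=1,\ \alpha=q,\\
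v^{1/\alpha},&\nu=1,\ \alpha>q.
\end{cases}
\]
\item[(ii)] In Example~\ref{ex:par}, any $\rho\asymp1/n$ gives $\E\,\calE(\hat\pi^n_\rho)\lesssim(D\log(An)/n)^{1/q}$.
\item[(iii)] Under the conditions of (i), ICEO restricted to a smallest $\rho$-net of $\calH$ has expected excess risk $\lesssim\rho^{1+\kappa}+v^{1/q}$ for every $\alpha>0$.
\end{itemize}
The constants depend only on $\nu,\kappa,\gamma$, the Lipschitz constant of $\phi$ and, in (i) and (iii), on $A$ and $\alpha$.
\end{corollary}

Balancing the two terms in part (i) gives
\begin{equation}\label{eq:best}
\E\,\calE(\hat\pi^n_{\rho_n})\lesssim
\begin{cases}
n^{-\frac{1+\kappa}{2+\kappa+\alpha}}&\text{if }\alpha<\alpha_*\text{ and }\rho_n=n^{-\frac1{2+\kappa+\alpha}},\\[2pt]
n^{-\frac{1+\kappa}{\alpha(2+\kappa)}}&\text{if }\nu=1,\ \alpha>q\text{ and }\rho_n=n^{-\frac1{\alpha(2+\kappa)}}.
\end{cases}
\end{equation}
For $\nu=1$ and $\alpha=q$ the two rates agree, and they hold up to a logarithmic factor.

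For comparison, the estimation error in Corollary 1 of \citet{QGS} is at least of order $1/(\rho\sqrt n)$ for a nontrivial class. Even when combined with our bias bound $\rho^{1+\kappa}$, it gives no rate faster than $n^{-1/(2q)}$. The rates in \eqref{eq:best} are polynomially faster whenever $\alpha<2$, and part (ii) doubles the exponent, up to a logarithm. Their bound can still be preferable for a class with small Rademacher complexity and very large uniform entropy.

The exponents need not be known. Train ICEO on the first $\lceil n/2\rceil$ observations for each $\rho=2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$. Let $\tilde\pi_n$ be the resulting policy with the least average cost on the remaining observations.

\begin{corollary}[Validation]\label{cor:val}
If $f^*\in\calH$, then $R(\tilde\pi_n)\to J^*$ and $\E_x\dist(\tilde\pi_n(x),W(f^*(x)))\to0$ with probability one. Under the respective conditions, $\tilde\pi_n$ attains the rates in \eqref{eq:best} and in Corollary~\ref{cor:rates}(ii).
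\end{corollary}

\section{Lower Bounds}\label{sec:lower}
This section uses the newsvendor problem of Example~\ref{ex:nv}. Given $\calH$, let $\calP_\kappa$ be the set of distributions with $g^*\in\calH$ and $\Prob(|g^*(x)|\le t)\le(2t)^\kappa$ for all $t>0$. They satisfy Assumption~\ref{as:margin} with $\gamma=2^\kappa$ and $\nu=1$, and hence with every $\nu\in[1,2]$.

\subsection{The Exact Rate of ICEO}
\begin{theorem}[Tightness]\label{thm:lower}
Consider Example~\ref{ex:holder} and let $\kappa\ge0$.
\begin{itemize}
\item[(i)] For all $n\ge1$ and $\rho\in(0,1]$, and any choice of minimizer,
\[
\sup_{\calP_\kappa}\E\,\calE(\hat\pi^n_\rho)\gtrsim\rho^{1+\kappa}+v^{1/\max\{\alpha,q\}}.
\]
\item[(ii)] Every learning rule $\hat\pi$ has $\sup_{\calP_\kappa}\E\,\calE(\hat\pi)\gtrsim n^{-(1+\kappa)/(2+\kappa+\alpha)}$.
\end{itemize}
\end{theorem}

Part (ii) is the lower bound of \citet[Theorem 4.1]{AT} in our normalization, and we include its short proof for completeness. Part (i) matches Corollary~\ref{cor:rates}(i) up to constants whenever $\alpha\ne q$. Hence ICEO attains the minimax rate for $\alpha<q$. For $\alpha>q$, it misses that rate by a power of $n$ for every deterministic sequence $\rho_n\in(0,1]$, and the net of Corollary~\ref{cor:rates}(iii) restores it.

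The term $v^{1/\alpha}$ has a simple cause. The training cost does not penalize a hypothesis for moving far from $f^*$ as long as its decisions stay the same. ICEO can therefore move to a point where the decision is about to change. There the oracle multiplies small fluctuations of the hypothesis by $1/\rho$, and ICEO uses them to fit the noise.

\subsection{Comparison with Estimate-Then-Optimize}
Let $\hat g$ minimize either the empirical cross-entropy or the empirical squared error over $\calH$. Let $\hat\pi_{\rm ETO}(x)$ be an element of $W(\hat g(x))$, or $w_\rho(\hat g(x))$ for any $\rho>0$, possibly chosen from the data.

\begin{theorem}[Separation under Correct Specification]\label{thm:eto}
For every $\alpha\in(0,2)$ there are a feature space and a compact convex class $\calH$ with $H(r)\lesssim r^{-\alpha}$ such that, for every $\kappa>0$ and all large $n$,
\[
\sup_{\calP_\kappa}\E\,\calE(\hat\pi_{\rm ETO})\gtrsim n^{-\frac{1+\kappa}{(2+\kappa)(1+\alpha/2)}}.
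\]
\end{theorem}

The denominator $(2+\kappa)(1+\alpha/2)$ is strictly larger than both $2+\kappa+\alpha$ and $\alpha(2+\kappa)$. By \eqref{eq:best}, ICEO over the same class is therefore polynomially faster in the worst case. For $\alpha=\kappa=1$, ICEO attains the optimal rate $n^{-1/2}$ and ETO is no faster than $n^{-4/9}$, while the Rademacher bound gives only $n^{-1/3}$ for ICEO.

This does not conflict with the fast ETO rates of \citet{HKM}, which rest on pointwise accuracy of the estimator. We make no density assumption on the features, and in Theorem~\ref{thm:eto} the estimator is inaccurate on the rare features where the decision is close.

\section{Conclusion}
ICEO is consistent for all bounded Lipschitz convex costs and all compact well-specified classes, provided that the regularization vanishes slowly enough or is chosen by validation. Under linear growth, its worst-case risk is now known as a function of both $n$ and $\rho$, apart from a logarithm at $\alpha=q$. We have not determined the exact rate when $\nu>1$ and either $\alpha\ge\alpha_*$ or $\kappa(\nu-1)\ge1$. Our results concern global minimizers of a nonconvex problem, and it remains open whether efficient algorithms attain the same rates.

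\appendix
\section{Lemmas and Proofs for Section~\ref{sec:cons}}\label{app:cons}
Part (a) of the first lemma is the argument of \citet[Proposition 2]{QGS}, written for $d_c$.

\begin{lemma}\label{lem:oracle}
For all laws $P,Q$, all $\rho>0$ and all $w\in S$:
\begin{itemize}
\item[(a)] $\|w_\rho(P)-w_\rho(Q)\|\le d_c(P,Q)/\rho$;
\item[(b)] $h(w_\rho(P),Q)-h(w,Q)\le d_c(P,Q)\|w_\rho(P)-w\|+\rho\,[\phi(w)-\phi(w_\rho(P))]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a=w_\rho(P)$ and $b=w_\rho(Q)$. By strong convexity, $h(\cdot,P)+\rho\phi$ is larger at $b$ than at $a$ by at least $\frac\rho2\|a-b\|^2$, and symmetrically for $Q$. Adding the two inequalities gives
\[
\rho\|a-b\|^2\le h(b,P)-h(a,P)+h(a,Q)-h(b,Q)\le d_c(P,Q)\|a-b\|,
\]
which proves (a). For (b), combine $h(a,P)-h(w,P)\le\rho[\phi(w)-\phi(a)]$ with the definition of $d_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
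We drop the subscript $\rho_n$ from $\hat J^n$, $\hat f^n$ and $\hat\pi^n$.

(i) Let $Z_n=\sup_{\pi\in\Pi_{\rho_n}}|\hat R_n(\pi)-R(\pi)|$. Both risks are $1$-Lipschitz for $\|\cdot\|_\infty$. Hoeffding's inequality on a $u$-net gives
\[
\Prob(Z_n>3u)\le2\exp\{H_{\Pi_{\rho_n}}(u)-nu^2/(2\bar c^2)\}.
\]
By \eqref{eq:cond} this is summable for each $u>0$, so $Z_n\to0$ almost surely. Lemma~\ref{lem:oracle}(b) with $P=Q=f^*(x)$ gives $\calE(w_\rho\circ f^*)\le\rho\bar\phi$. Hence
\[
J^*\le R(\hat\pi^n)\le\hat J^n+Z_n\le\hat R_n(w_{\rho_n}\circ f^*)+Z_n\le J^*+\rho_n\bar\phi+2Z_n,
\]
which proves (i). For the rest of the proof, fix a sample path on which $\calE(\hat\pi^n)\to0$.

(ii) Let $m_u(x)$ be the infimum of $h(w,f^*(x))-\min_Sh(\cdot,f^*(x))$ over those $w\in S$ with $\dist(w,W(f^*(x)))\ge u$. By compactness and continuity, $m_u(x)\in(0,\infty]$. For all $u,t>0$,
\[
\E_x\dist(\hat\pi^n(x),W(f^*(x)))\le u+\Prob(m_u(x)\le t)+\calE(\hat\pi^n)/t.
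\]
Let $n\to\infty$, then $t\to0$, then $u\to0$.

(iii) Suppose $d_c(\hat f^n,\bar f)\to0$ along a subsequence, with $\bar f\in\calH$. By Lemma~\ref{lem:oracle}(b), for every $x$,
\begin{equation}\label{eq:cluster}
h(\hat\pi^n(x),\bar f(x))-\min_Sh(\cdot,\bar f(x))\le d_c(\hat f^n,\bar f)+\rho_n\bar\phi .
\end{equation}
So every cluster point of $\hat\pi^n(x)$ along the subsequence lies in $W(\bar f(x))$. By (ii), along a further subsequence the cluster points also lie in $W(f^*(x))$ for almost every $x$. Identifiability gives $\bar f=f^*$. Since $\calH$ is compact, $d_c(\hat f^n,f^*)\to0$ along the whole sequence. Then \eqref{eq:cluster} with $\bar f=f^*$ gives convergence of the decisions at every $x$. If $\Xi$ is finite, every uniform cluster point of $\hat f^n$ is a $d_c$-cluster point and so equals $f^*$. This proves the last claim.
\end{proof}

\paragraph{A Family of H\"older Functions.}
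The following construction is used here and in Appendix~\ref{app:lower}. Let $\calX_0=[0,\frac12]^p$ and $\bar x_0=(1,\dots,1)$. Fix a smooth $\chi:\calX\to[0,1]$ with $\chi=0$ on $\calX_0$ and $\chi(\bar x_0)=1$. Given $m\ge1$, split $\calX_0$ into $k^p$ equal cubes, where $k=\lceil m^{1/p}\rceil$. Keep $m$ of them, with centers $\bar x_1,\dots,\bar x_m$. Let $\psi_j$ be rescaled copies of one smooth $[0,1]$-valued bump, supported inside the $j$th cube and equal to $1$ on the concentric cube of half the side. Put $r_m:=m^{-1/\alpha}/2$. The H\"older norm of $\sum_jz_j\psi_j$ is at most a constant times $k^\beta\max_j|z_j|$, and $k^\beta r_m\le2^\beta$. So for $B$ large enough, depending only on $\beta$ and $p$,
\begin{equation}\label{eq:family}
g_{b,z}:=\chi+(1-\chi)b+\sum_{j=1}^mz_j\psi_j\in\calH\qquad\text{whenever }|b|\le\tfrac12\text{ and }\max_j|z_j|\le r_m.
\end{equation}
We have $g_{b,z}(\bar x_0)=1$ and $g_{b,z}(\bar x_j)=b+z_j$.

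\begin{proof}[Proof of Proposition~\ref{prop:nec}]
If $n\rho_n^\alpha\to\infty$, then \eqref{eq:cond} holds by \eqref{eq:transfer}, and \eqref{eq:cond} implies convergence by Theorem~\ref{thm:cons}. It remains to show that convergence implies $n\rho_n^\alpha\to\infty$.

Take $n$ so large that $\rho_n\le1$. Let $m=n$ and $\lambda_n=\min\{1,r_n/\rho_n\}$. Let $I$ be the set of $j\le n$ such that the $j$th cube contains exactly one observation, and this observation has $\psi_j(x_i)=1$ and $y_i=-1$. Each cube has probability $k^{-p}\in[2^{-p}/n,1/n]$, so
\[
\Prob(j\in I)\ge n\,k^{-p}\,2^{-p}\cdot\tfrac14\,(1-1/n)^{n-1}\ge4^{-p-1}/e.
\]
In \eqref{eq:family}, take $b=\rho_n/2$ and $z_j=-\lambda_n\rho_n\ind\{j\in I\}$. The induced policy on $\calX_0$ is $1-\lambda_n\sum_{j\in I}\psi_j$, while $\pi^*\equiv1$. Hence $\hat J^n_{\rho_n}\le\hat R_n(\pi^*)-\lambda_n|I|/n$, and
\[
\E\hat J^n_{\rho_n}\le J^*-4^{-p-1}\lambda_n/e.
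\]
The costs are bounded, so convergence in probability forces $\lambda_n\to0$. This means $n\rho_n^\alpha\to\infty$.
\end{proof}

\section{Lemmas and Proofs for Section~\ref{sec:finite}}\label{app:finite}
Write $\eta_\pi(x):=\|\pi(x)-\pi^*(x)\|$ and $\Pi(\varepsilon):=\{\pi\in\Pi:\calE(\pi)\le\varepsilon\}$. The three lemmas in this appendix are stated under Assumption~\ref{as:margin}. Note that $\theta/2+q/2=1$, and that $\calE(\pi)$ and $|\hat\calE(\pi)|$ are at most $1$.

\begin{lemma}[Variance at Scale $u$]\label{lem:var}
If $\calE(\pi)\le\varepsilon$ and $u,\varepsilon>0$, then $\E\min\{\eta_\pi,u\}^2\le2\gamma\,u^{\alpha_*}\varepsilon^\theta$.
\end{lemma}
\begin{proof}
For every $t>0$,
\[
\min\{\eta_\pi,u\}^2\le u^2\ind\{\Delta\le t\}+u^{2-\nu}\Delta\eta_\pi^\nu/t.
\]
Since $\E[\Delta\eta_\pi^\nu]\le\varepsilon$, the expectation is at most $\gamma u^2t^\kappa+u^{2-\nu}\varepsilon/t$. Take $t=(\varepsilon u^{-\nu})^{1/(1+\kappa)}$.
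\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $\varepsilon>0$, $\tau\ge1$ and $K\ge0$, and put $G=\Gamma_K+(\tau/n)^{1/q}$. There is a finite nonrandom set $T\subset\Pi(\varepsilon)\cup\{\pi^*\}$ such that every policy in $\Pi(\varepsilon)$ is within $u_K$ of an element of $T$ and, with probability at least $1-e^{-\tau}$,
\[
\max_{\pi\in T}|\hat\calE(\pi)-\calE(\pi)|\le C(\nu,\kappa,\gamma)\big(\varepsilon^{\theta/2}G^{q/2}+G\big).
\]
\end{lemma}
\begin{proof}
We may assume that $\Pi(\varepsilon)$ is nonempty. Let $T_0=\{\pi^*\}$, which is within $u_0=1$ of every policy. For $j\ge1$, let $T_j\subset\Pi(\varepsilon)$ be a $u_j$-net with $\log|T_j|\le nV_j$. One is obtained by picking a point of $\Pi(\varepsilon)$ from each covering set that meets it. Put $T=T_K$. If $\tau>n$ the bound is trivial, so let $\tau\le n$.

For $j\ge1$, assign to each $\pi\in T_j$ a parent $\pi'\in T_{j-1}$ with $\|\pi-\pi'\|_\infty\le2u_j$. The increment $Z=c(\pi(x),\xi)-c(\pi'(x),\xi)$ satisfies
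\[
|Z|\le\min\{2u_j,\eta_\pi+\eta_{\pi'}\}\le\min\{2u_j,\eta_\pi\}+\min\{2u_j,\eta_{\pi'}\}.
\]
Both policies have excess risk at most $\varepsilon$, so Lemma~\ref{lem:var} gives $\E Z^2\le32\gamma u_j^{\alpha_*}\varepsilon^\theta$. Put $s_j=nV_j+\tau+j+1$. By Bernstein's inequality, except with probability $2e^{-s_j}$, the sample mean of $Z$ differs from $\E Z$ by at most
\[
8\sqrt{\gamma u_j^{\alpha_*}\varepsilon^\theta s_j/n}+2u_js_j/n.
\]
The total failure probability over all $j$ and all $\pi\in T_j$ is at most $\sum_{j\ge1}2e^{-\tau-j-1}\le e^{-\tau}$.

Now sum along the chain from $\pi\in T_K$ to $\pi^*$. Since $\alpha_*>0$, we obtain
\[
|\hat\calE(\pi)-\calE(\pi)|\le C\varepsilon^{\theta/2}\Big(\sum_{j=1}^K\sqrt{u_j^{\alpha_*}V_j}+\sqrt{\tau/n}\Big)+C\Big(\sum_{j=1}^Ku_jV_j+\tau/n\Big).
\]
The first bracket is at most $2G^{q/2}$, and the second is at most $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
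Put $\tau=L_n+\log(1/\delta)$ and choose $K$ with $\Gamma_K+u_K\le\Lambda$. Apply Lemma~\ref{lem:chain} with $\varepsilon=2^{-k}$ for $k=0,\dots,\lceil\log_2n\rceil$. All these bounds hold together with probability at least $1-\delta$, and $G\le2\Lambda$.

Given $\pi\in\Pi$, take the smallest such $\varepsilon$ with $\calE(\pi)\le\varepsilon$. Then $\varepsilon\le2\calE(\pi)+1/n\le2\calE(\pi)+\Lambda$. Replacing $\pi$ by its neighbor in $T$ changes $\hat\calE-\calE$ by at most $2u_K\le2\Lambda$. This proves \eqref{eq:gen}.

Next, let $\hat\varepsilon=\calE(\hat\pi)$. Apply \eqref{eq:gen} to $\hat\pi$ and to any $\pi\in\Pi$ with $\calE(\pi)\le\hat\varepsilon$, and use $\hat\calE(\hat\pi)\le\hat\calE(\pi)$. Taking the infimum over such $\pi$ gives
\[
\hat\varepsilon\le\calE_\Pi+2C\big(\hat\varepsilon^{\theta/2}\Lambda^{q/2}+\Lambda\big).
\]
Young's inequality yields $\hat\varepsilon\le2\calE_\Pi+C'\Lambda$. Substituting this on the right proves \eqref{eq:oracle}.
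\end{proof}

Integrating the bound $\hat\varepsilon\le2\calE_\Pi+C'\Lambda$ over $\delta$ gives
\begin{equation}\label{eq:mean}
\E\,\calE(\hat\pi)\lesssim\calE_\Pi+\inf_K\{\Gamma_K+u_K\}+(L_n/n)^{1/q}.
\end{equation}
If $\Pi$ is finite, then $V_j\le n^{-1}\log|\Pi|$. Letting $K\to\infty$ and recalling that $\calE\le1$, we get
\begin{equation}\label{eq:finite}
\E\,\calE(\hat\pi)\lesssim\calE_\Pi+\big((\log|\Pi|+L_n)/n\big)^{1/q}.
\end{equation}

\begin{lemma}[Bias]\label{lem:bias}
If $\phi$ is $L_\phi$-Lipschitz and $\kappa(\nu-1)<1$, then every hypothesis $f$ satisfies
\[
\calE(w_\rho\circ f)\le\frac{\gamma}{1-\kappa(\nu-1)}\big(L_\phi\rho+d_c(f,f^*)\big)^{1+\kappa}.
\]
\end{lemma}
\begin{proof}
Let $\pi=w_\rho\circ f$ and $s=L_\phi\rho+d_c(f,f^*)$. By Assumption~\ref{as:margin} and Lemma~\ref{lem:oracle}(b),
\[
\Delta(x)\eta_\pi(x)^\nu\le h(\pi(x),f^*(x))-h(\pi^*(x),f^*(x))\le s\,\eta_\pi(x).
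\]
So $\eta_\pi>u$ implies $\Delta\le su^{1-\nu}$. Therefore
\[
\calE(\pi)\le s\,\E\eta_\pi\le s\int_0^1\gamma s^\kappa u^{-\kappa(\nu-1)}\,du.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(i) We may assume $v<1$, and we apply \eqref{eq:mean} to $\Pi_\rho$. Lemma~\ref{lem:bias} gives $\calE_{\Pi_\rho}\lesssim\rho^{1+\kappa}$, and \eqref{eq:transfer} gives $V_j\le Avu_j^{-\alpha}$. Hence
\begin{equation}\label{eq:gamma}
\Gamma_K\lesssim v^{1/q}\Big(\sum_{j=1}^Ku_j^{(\alpha_*-\alpha)/2}\Big)^{2/q}+v\sum_{j=1}^Ku_j^{1-\alpha}.
\end{equation}
Choose $K$ with $u_K\in(v^{1/\alpha}/2,v^{1/\alpha}]$, so that $K\lesssim\log(e/v)$. In the three cases of the statement, the first term of \eqref{eq:gamma} is at most of order $v^{1/q}$, $v^{1/q}\log^{2/q}(e/v)$ and $v^{1/\alpha}$, respectively. The second term is at most of order $v\log(e/v)$ if $\alpha\le1$, and $v^{1/\alpha}$ if $\alpha>1$. Since $q>1$, both this term and $u_K$ are $\lesssim v^{1/\max\{\alpha,q\}}$. Finally, for every $\rho$,
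\[
\rho^{1+\kappa}+v^{1/q}\ge n^{-(1+\kappa)/(2+\kappa+\alpha)}\gtrsim(L_n/n)^{1/q},
\]
so the last term of \eqref{eq:mean} is absorbed.

(ii) Put $v'=D\log(An)/n$, which we may assume is at most $1$. Then $V_j\lesssim(1+j)v'$, so $\sup_K\Gamma_K\lesssim(v')^{1/q}$. Also $\calE_{\Pi_\rho}\le\rho\bar\phi\lesssim v'$ and $L_n/n\lesssim v'$. Apply \eqref{eq:mean}.

(iii) The net has logarithmic size at most $A\rho^{-\alpha}$ and contains some $f$ with $d_c(f,f^*)\le\rho$. Apply \eqref{eq:finite} and Lemma~\ref{lem:bias}, and absorb $L_n$ as in (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:val}]
Choose $j_n\to\infty$ so slowly that $j_n\le\log_2n$ and $H(4^{-j_n})=o(n)$. Then $\rho_n=2^{-j_n}$ satisfies \eqref{eq:cond}. The proof of Theorem~\ref{thm:cons}(i), applied to the first half of the sample, shows that the risk of this candidate tends to $J^*$ almost surely. Conditionally on the first half, there are at most $2+\log_2n$ fixed candidates. By Hoeffding's inequality and the Borel--Cantelli lemma, the largest difference between a validation cost and the corresponding risk tends to zero almost surely. Hence $R(\tilde\pi_n)\to J^*$, and the decisions converge as in the proof of Theorem~\ref{thm:cons}(ii).

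For the rates, apply \eqref{eq:finite} conditionally on the first half:
\[
\E\,\calE(\tilde\pi_n)\lesssim\min_j\E\,\calE\big(\hat\pi^{\lceil n/2\rceil}_{2^{-j}}\big)+(L_n/n)^{1/q}.
\]
The grid contains a point within a factor of two of $1/n$ and of each $\rho_n$ in \eqref{eq:best}, and the last term is dominated by each of the claimed rates.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
We use the family \eqref{eq:family}. For $m\ge1$ and $t\in(0,\frac12]$, let $\mu_{m,t}$ be the feature distribution with mass $(2t)^\kappa/m$ at each of $\bar x_1,\dots,\bar x_m$ and the remaining mass at $\bar x_0$. If $g^*$ belongs to the family and $|g^*(\bar x_j)|=t$ for all $j\ge1$, then the joint distribution lies in $\calP_\kappa$, and
\begin{equation}\label{eq:cube}
\calE(\pi)\ge2^\kappa t^{1+\kappa}\cdot\frac1m\sum_{j=1}^m|\pi(\bar x_j)-\pi^*(\bar x_j)|.
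\end{equation}
Let $N_j$ be the number of observations at $\bar x_j$, and let $Y_j$ be the sum of their labels $y_i$. Steps 1--3 prove part (i), and Step 4 proves part (ii).

\paragraph{Step 1: The Term $\rho^{1+\kappa}$.}
Let $m=\lceil32A(8/\rho)^\alpha\rceil$ and $t=r_m\asymp\rho$. By \eqref{eq:transfer}, $\Pi_\rho$ has a $\frac18$-net of logarithmic size at most $m/32$. For independent uniform signs $\sigma_j$, the sub-Gaussian maximal inequality gives
\[
\E_\sigma\sup_{\pi\in\Pi_\rho}\frac1m\sum_{j=1}^m\sigma_j\big(\pi(\bar x_j)-\tfrac12\big)\le\frac18+\frac12\sqrt{\frac2{32}}=\frac14.
\]
Fix $\sigma$ for which the supremum is at most $\frac14$, and take $g^*=g_{0,t\sigma}$ with features drawn from $\mu_{m,t}$. Then $|\pi(\bar x_j)-\pi^*(\bar x_j)|=\frac12-\sigma_j(\pi(\bar x_j)-\frac12)$. By \eqref{eq:cube}, every $\pi\in\Pi_\rho$ has $\calE(\pi)\ge t^{1+\kappa}/4\gtrsim\rho^{1+\kappa}$.

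\paragraph{Step 2: The Term $v^{1/q}$.}
For any $m\le n$, take $2t=(m/n)^{1/(2+\kappa)}$ and $g^*=g_{t,0}$, with features drawn from $\mu_{m,t}$. We claim that
\begin{equation}\label{eq:flip}
\Prob(Y_j<0)\ge1/192\qquad\text{for }j=1,\dots,m.
\end{equation}
Since $\E N_j=(2t)^{-2}\ge1$, we have $\Prob(1\le N_j\le t^{-2})\ge1-e^{-1}-\frac14>\frac13$. Condition on a value of $N_j$ in this range. Under fair signs, $Y_j<0$ would have probability at least $\frac14$. The likelihood ratio of fair signs to signs of mean $t$ has second moment $(1-t^2)^{-N_j}\le(4/3)^4<4$. By the Cauchy--Schwarz inequality, the conditional probability of $Y_j<0$ is at least $\frac1{64}$. This proves \eqref{eq:flip}.

Now take $m=\min\{n,\lfloor\rho^{-\alpha}\rfloor\}$, so that $m/n\ge v/2$ and $r_m\ge\rho/2$. By \eqref{eq:family}, $\Pi_\rho$ realizes every pattern in $\{0,1\}^m$ on $\bar x_1,\dots,\bar x_m$ together with the value $1$ at $\bar x_0$, where all labels equal $1$. Every ICEO solution therefore minimizes the empirical cost at each point separately. In particular $\hat\pi^n_\rho(\bar x_j)=0$ whenever $Y_j<0$. By \eqref{eq:cube} and \eqref{eq:flip}, $\E\,\calE(\hat\pi^n_\rho)\gtrsim t^{1+\kappa}\gtrsim v^{1/q}$.

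\paragraph{Step 3: The Term $v^{1/\alpha}$ When $\alpha>q$.}
Put $\lambda=v^{1/\alpha}/2$. We will fix a large constant $M\ge4$ and then a small constant $s\in(0,1]$. If $M\lambda>1$, Step 2 already gives a constant lower bound. So assume $M\lambda\le1$, in which case $v<1$ and $\lambda=r_n/\rho$.

Use the distribution of Step 2 with $m=n$ and $t=\frac12$. The features are uniform on $\bar x_1,\dots,\bar x_n$, and
\[
\calE(\pi)=\frac1{2n}\sum_{j=1}^n(1-\pi(\bar x_j)),\qquad\hat\calE(\pi)=\frac1n\sum_{j=1}^nY_j(1-\pi(\bar x_j)).
\]
We show that some policy gains order $\lambda$ by fitting the noise, and that no policy of small excess risk gains as much.

Let $F$ be the fraction of indices $j$ with $Y_j<0$, and put $c_0=1/384$. By \eqref{eq:flip}, $\E F\ge2c_0$, so $\Prob(F\ge c_0)\ge c_0$. The hypothesis $g_{b,z}$ with $b=\rho/2$ and $z_j=-r_n\ind\{Y_j<0\}$ induces the decisions $1-\lambda\ind\{Y_j<0\}$. Since the $Y_j$ are integers, this policy has $\hat\calE\le-\lambda F$. Hence
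\begin{equation}\label{eq:gain}
\Prob\big(\hat\calE(\hat\pi^n_\rho)\le-c_0\lambda\big)\ge c_0.
\end{equation}

Next apply Lemma~\ref{lem:chain} to $\Pi_\rho$ with $\nu=1$, $\varepsilon=s\lambda$, $\tau=\log(4/c_0)$ and $u_K\in(M\lambda/2,M\lambda]$. We have $1/n\le v=(2\lambda)^\alpha$ and $\lambda\le1/M$. Since $\alpha>q>1$, \eqref{eq:gamma} gives
\[
G\lesssim(vu_K^{q-\alpha})^{1/q}+vu_K^{1-\alpha}+v^{1/q}\lesssim\lambda M^{1-\alpha/q},
\]
with constants independent of $M$ and $s$. Recall that $\calE\ge0$ and $q\le2$. So with probability at least $1-c_0/4$, every $\pi'\in T$ satisfies
\[
\hat\calE(\pi')\ge-C_1\lambda M^{-(\alpha-q)/2},
\]
where $C_1$ does not depend on $M$ or $s$.

Let $\pi\in\Pi_\rho(s\lambda)$, and let $\pi'\in T$ be within $u_K$ of it. Since $|\pi-\pi'|\le(1-\pi)+(1-\pi')$,
\[
\frac1n\sum_{j=1}^n|\pi(\bar x_j)-\pi'(\bar x_j)|^2\le u_K\big(2\calE(\pi)+2\calE(\pi')\big)\le4Ms\lambda^2.
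\]
Also $\E Y_j^2\le\E N_j^2\le2$, so $\frac1n\sum_jY_j^2\le8/c_0$ with probability at least $1-c_0/4$. By the Cauchy--Schwarz inequality, with probability at least $1-c_0/2$, every $\pi\in\Pi_\rho(s\lambda)$ satisfies
\[
\hat\calE(\pi)\ge-\lambda\Big(C_1M^{-(\alpha-q)/2}+\sqrt{32Ms/c_0}\Big).
\]
Choose $M$ and then $s$ so that the bracket is less than $c_0$. Comparing with \eqref{eq:gain}, we get $\calE(\hat\pi^n_\rho)>s\lambda$ with probability at least $c_0/2$. Thus $\E\,\calE(\hat\pi^n_\rho)\gtrsim v^{1/\alpha}$.

\paragraph{Step 4: The Minimax Bound.}
We use Assouad's method. Let $m=\lceil n^{\alpha/(2+\kappa+\alpha)}\rceil$ and $t=r_m$. Consider $g^*=g_{0,t\sigma}$ for $\sigma\in\{-1,1\}^m$, with features drawn from $\mu_{m,t}$. If two sign vectors differ only in coordinate $j$, the Kullback--Leibler divergence between the laws of the sample is
\[
n\,\frac{(2t)^\kappa}m\,t\log\frac{1+t}{1-t}\le\frac{n(2t)^{2+\kappa}}m\le1.
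\]
By Pinsker's inequality, the two values of $\E|\hat\pi(\bar x_j)-\pi^*(\bar x_j)|$ sum to at least $1-2^{-1/2}>\frac14$. Averaging \eqref{eq:cube} over $\sigma$ gives the lower bound $t^{1+\kappa}/8\gtrsim n^{-(1+\kappa)/(2+\kappa+\alpha)}$. \qed

\subsection{Proof of Theorem~\ref{thm:eto}}
\paragraph{The Class.}
Let $\calX=\{1,2\}\times\{1,2,\dots\}$ and $r_j=j^{-1/\alpha}/2$. For a sequence $z$ with $|z_j|\le r_j/2$, define
\[
g^*(1,j)=r_j,\qquad g^*(2,j)=\tfrac12,\qquad a_z(1,j)=-2r_j,\qquad a_z(2,j)=z_j.
\]
Let $\calH=\{g^*+sa_z:s\in[0,1],\ |z_j|\le r_j/2\}$. This class is convex and compact, and its members are bounded by $\frac34$ in absolute value. Discretizing $s$ and each value $g(2,j)$ gives, for $r\le1$,
\[
H(r)\le\log\lceil1/r\rceil+\sum_j\log\lceil r_j/r\rceil\lesssim r^{-\alpha}.
\]
Here only indices $j<N:=(2r)^{-\alpha}$ contribute, and $\sum_{j<N}\log(N/j)\le N$.

\paragraph{The Distribution.}
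For a constant $M\ge1$ to be fixed below, put
\[
m=\lceil Mn^{\alpha/(2+\alpha)}\rceil,\qquad\zeta=m^{-2/\alpha},\qquad k=\lceil m^{2/(2+\kappa)}\rceil,\qquad t=r_k,\qquad\mu=t^\kappa/2.
\]
Then $\zeta\lesssim t^{2+\kappa}\le\zeta$. For large $n$ we also have $m\le n$ and $1/n\le\zeta$. Give mass $\mu$ to $(1,k)$ and mass $(1-\mu)/m$ to each $(2,j)$ with $m<j\le2m$. With regression function $g^*$, this distribution lies in $\calP_\kappa$.

\paragraph{The Estimator.}
Up to positive factors and additive constants, the two losses are $\ell(g,y)=-\log(1+gy)$ and $\ell(g,y)=(y-g)^2$. Both satisfy $0\le\partial_g^2\ell\le16$ for $|g|\le\frac34$. The scores $\omega_i=-\partial_g\ell(g^*(x_i),y_i)$ have mean zero given $x_i$, and $\frac12\le|\omega_i|\le3$. Define
\[
G=\max_z\frac1n\sum_{i=1}^n\omega_ia_z(x_i),\qquad\Sigma=\max_z\frac1n\sum_{i=1}^na_z(x_i)^2.
\]
Suppose $G>16\Sigma$. By convexity of $\ell$, a hypothesis with $s\le\frac12$ improves on the empirical loss of $g^*$ by at most $G/2$. By Taylor's theorem, some hypothesis with $s=1$ improves on it by at least $G-8\Sigma>G/2$. So every minimizer has $s>\frac12$, and hence $\hat g(1,k)<0$. The ETO decision at $(1,k)$ is then at most $\frac12$, whereas the optimal decision is $1$. Therefore
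\begin{equation}\label{eq:etoloss}
G>16\Sigma\quad\Longrightarrow\quad\calE(\hat\pi_{\rm ETO})\ge\mu t/2\gtrsim\zeta^{1/q}.
\end{equation}

It remains to show that this event has probability bounded away from zero. With $U(x)=\sum_i\omega_i\ind\{x_i=x\}$, we have $G=G_2-G_1$, where
\[
G_1=\frac{2t}n\,U(1,k),\qquad G_2=\frac1{2n}\sum_{m<j\le2m}r_j|U(2,j)|.
\]
First, $\E|G_1|\le6t\sqrt{\mu/n}\le6\zeta$ and $\E\Sigma\le\zeta+4t^2\mu\le3\zeta$.

Second, since $m\le n$, each $U=U(2,j)$ in the sum satisfies $\E U^2\asymp n/m$ and $\E U^4\lesssim(n/m)^2$. H\"older's inequality gives $\E|U|\ge(\E U^2)^{3/2}/(\E U^4)^{1/2}\gtrsim\sqrt{n/m}$. Hence both $\E G_2$ and $(\E G_2^2)^{1/2}$ are of order $\sqrt{\zeta m/n}$, with constants independent of $M$. Moreover $\sqrt{\zeta m/n}=\zeta\sqrt{m^{1+2/\alpha}/n}\ge\sqrt M\,\zeta$. By the Paley--Zygmund inequality, there is $c_1>0$, independent of $M$, such that
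\[
\Prob(G_2\ge c_1\sqrt M\,\zeta)\ge c_1.
\]
By Markov's inequality, $\Prob(|G_1|+16\Sigma\ge c_1\sqrt M\,\zeta)\le54/(c_1\sqrt M)$. Fix $M$ so that this is at most $c_1/2$. Then $\Prob(G>16\Sigma)\ge c_1/2$. Since $\zeta\asymp n^{-2/(2+\alpha)}$, \eqref{eq:etoloss} gives
\[
\E\,\calE(\hat\pi_{\rm ETO})\gtrsim n^{-\frac2{(2+\alpha)q}}=n^{-\frac{1+\kappa}{(2+\kappa)(1+\alpha/2)}},
\]
as claimed. \qed

\end{document}
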